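# Optimal Execution in an Unseen One-Sided Limit-Order Book

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predoiu, Shaikhet, and Shreve found the cheapest way to buy a given number of shares by a deadline from a resilient limit-order book of arbitrary, known shape. We determine what is lost when the resilience is known but the shape is revealed only as far as it has been consumed. Cost is measured in excess of the unaffected price. With continuous trading, the smallest multiple of the informed cost that can be guaranteed on all books is exactly $2$. With exponential resilience at rate $\rho$ and trading dates $\tau$ apart, it is exactly $2/(2-e^{-\rho\tau})$. Both lower bounds hold for a randomizing investor who knows that the book is one of two and knows their probabilities. In continuous time we also characterize, for each book, the least cost compatible with any finite guarantee. A single rule with guarantee $2$ attains this cost on every book satisfying the convexity condition of Predoiu, Shaikhet, and Shreve. No rule with a finite guarantee attains it on all books.

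**Key words.** optimal execution, limit-order book, hidden liquidity, competitive ratio

**AMS subject classifications.** 91B26, 91G80, 68W27

## 1. Introduction

We study an investor who must buy a large position by a deadline and cannot see the limit-order book. The market is that of Predoiu, Shaikhet, and Shreve [10]. Purchases remove the cheapest orders from a book of fixed shape, and resilience restores them over time. The investor knows the resilience. She learns the shape by buying: she observes the price of each share as it is executed, and she may stop a lump purchase at any point. All costs are measured in excess of the unaffected price.

For a known book of any shape, it is shown in [10] that a *Type B* strategy is optimal. Such a strategy makes at most three lump purchases, separated by periods of buying at a constant rate, and it reaches its greatest depth in the book at the deadline. An investor who cannot see the book would then meet new prices when she has no choice but to pay them. She can avoid this by examining the book earlier, but she must pay for what she examines.

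We show that with continuous trading this costs a factor of $2$ in the worst case, for every resilience function, deadline, and order size (Theorem 4.1). On an equally spaced grid with exponential resilience, the exact factor is $2/(2-e^{-\rho\tau})$ (Theorem 4.2). Neither result restricts the shape of the book. The form of the solution in [10] cannot be retained: a rule that uses only Type B strategies guarantees no finite factor (Corollary 3.5).

In continuous time we also obtain a lower bound on each individual book. It applies to every rule that guarantees some finite factor, however large, and it is attained by a strategy with pauses and no intermediate lump (Theorem 5.2). Under the convexity condition of [10, Theorem 4.2], one rule attains all these bounds simultaneously while keeping the factor $2$ on every book (Theorem 5.1). Convexity cannot be dropped (Example 5.4).

The model goes back to Obizhaeva and Wang [8], whose book has a block shape. Alfonsi, Fruth, and Schied [1] treat books with a positive density on a grid, and they find in examples that the optimal strategy is rather insensitive to the shape. Hey et al. [3] compute the loss from trading with misspecified concavity or decay parameters in that model. Park and Van Roy [9] and Neuman and Zhang [7] obtain regret bounds for learning linear impact models over a long horizon or many episodes. Here there is a single execution, and the unknown is an arbitrary monotone function.

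Competitive analysis has been applied to trading by El-Yaniv et al. [2] and Kakade et al. [4], where the unknown is the future sequence of prices, volumes, or orders. We know of no earlier such analysis in which the unknown is the shape of a resilient book. Our upper bound is in the spirit of the rent-or-buy argument of Karlin et al. [5], in that exploration stops before it costs more than the optimum. The lower bounds use Yao's device [11] of fixing a distribution on inputs, so they can be read as sharp prophet inequalities in the sense of Krengel and Sucheston [6]. From [10] we take the model and the cost identity (2.3).

Section 2 describes the model and the investor's information. Section 3 collects the reductions used later. Section 4 finds the best guarantee. Section 5 finds the least cost on a given book, first under convexity and then in general, and ends with examples. Two lemmas are proved in the appendices.

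## 2. The model

Fix a deadline $T>0$ and an order size $\overline X>0$. As in [10], the *resilience function* $h$ is strictly increasing and locally Lipschitz on $[0,\infty)$, with $h(0)=0$ and $h(\infty)>\overline X/T$. These data are known to the investor.

A *book* is a nondecreasing, left-continuous function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=\psi(0+)=0$. The share at depth $x$ costs $\psi(x)$ more than the unaffected ask price. Only the values on $[0,\overline X]$ affect costs, and on that interval these are exactly the functions $\psi$ arising in [10]. We write

$$\Phi(x)\triangleq\int_0^x\psi(z)\,dz,\qquad \gamma(x)\triangleq\psi(x)h(x),\qquad g\triangleq\gamma\circ h^{-1}.$$

We call the book *convex* if $g$ is convex on $[0,h(\overline X)]$. This is the condition of [10, Theorem 4.2] on the relevant range.

A *strategy* is a nondecreasing, right-continuous function $X$ on $[0,T]$ with $X_{0-}=0$ and $X_T=\overline X$. Its *volume effect* $E$ solves

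$$E_t=X_t-Z_t,\qquad Z_t\triangleq\int_0^t h(E_u)\,du. \tag{2.1}$$

By [10, Lemma A.1], $E$ takes values in $[0,\overline X]$, is right continuous, and jumps only upward. It is therefore upper semicontinuous, and the *explored depth* $M_t\triangleq\max_{u\le t}E_u$ is well defined and right continuous.

With $X^c$ the continuous part of $X$ and $t(x)\triangleq\inf\{t:X_t\ge x\}$, the cost of $X$ is

$$C_\psi(X)\triangleq\int_0^T\psi(E_t)\,dX^c_t+\sum_{0\le t\le T}[\Phi(E_t)-\Phi(E_{t-})]=\int_0^{\overline X}\psi\big(x-Z_{t(x)}\big)\,dx. \tag{2.2}$$

The second expression is a change of variable that counts the cost share by share. Theorem 3.2 of [10] states that

$$C_\psi(X)=\Phi(E_T)+\int_0^T\gamma(E_t)\,dt. \tag{2.3}$$

The same identity holds for the cost incurred up to any earlier time. Since no purchase has negative cost, it follows that

$$C_\psi(X)\ge\Phi(E_\sigma)+\Phi(E_T)-\Phi(E_t)\quad(0\le\sigma\le t\le T),\qquad C_\psi(X)\ge\Phi(M_T). \tag{2.4}$$

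From (2.1) we also have

$$\overline X\le Z_t+(T-t)h(M_T)+M_T,\qquad 0\le t\le T. \tag{2.5}$$

The *informed cost* is $V(\psi)\triangleq\min_X C_\psi(X)$. By [10, Theorem 4.5], it is attained by a Type B strategy, that is, one for which $E$ is nondecreasing and takes at most two values on $[0,T)$.

Let $k(x)\triangleq x+Th(x)$, and let $\overline e$ solve $k(\overline e)=\overline X$. The *flat strategy* $X^\flat_t\triangleq\overline e+th(\overline e)$ has $E\equiv\overline e$. By (2.1), it is the only strategy with $M_T\le\overline e$.

*Example 2.1 (block book).* Let $\psi(x)=x/q$ and $h(x)=\rho x$. This book is convex, and the solution in [10, section 4.1] gives $V(\psi)=\overline X^2/(q(\rho T+2))$.

*Example 2.2 (two-price book).* For $0<a<\overline e$, let $\psi^a\triangleq\mathbb I_{(a,\infty)}$ and $s\triangleq\overline X-k(a)$. Holding $E$ at $a$ is free and leaves $s$ shares for the deadline, so $V(\psi^a)\le s$. The flat strategy costs $\overline X-a$. Note that $s\downarrow0$ as $a\uparrow\overline e$.

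**Definition 2.3.** A *rule* assigns a strategy $X^\psi$ to each book $\psi$, subject to the following condition: if $M^\psi_t<w$ and $\psi'=\psi$ on $[0,w]$, then $X^{\psi'}=X^\psi$ on $[0,t]$.

A *randomized rule* is a family of rules indexed by a probability space, with each $X_t^\psi$ measurable. It is *$R$-competitive* on a class of books if

$$\mathbb E\,C_\psi(X^\psi)\le R\,V(\psi)$$

for every $\psi$ in the class. It is *competitive* if this holds for some finite $R$. When no class is named, we mean all books.

If the unaffected price is a martingale $A$ as in [10], with a law that does not depend on the book, then it adds the constant $\overline XA_0$ to the expected cost. Reacting to $A$ is then a form of randomization.

Our lower bounds hold for all randomized rules. The rules we construct are of a simple kind. A *sweep rule* buys at time zero up to the first depth $m$ that passes a test involving only $\psi|_{[0,m]}$ and the next price $\psi(m+)$. It then follows a schedule determined by the same data. Every sweep rule satisfies Definition 2.3, because $M_t\ge m$ for all $t$.

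## 3. Problem simplifications

We first bound the cost of enlarging the initial lump.

**Lemma 3.1.** *If $Y$ is a strategy and $0\le m\le\overline X$, then $C_\psi(Y\vee m)\le\Phi(m)+C_\psi(Y)$.*

*Proof.* Let $X=Y\vee m$. Almost everywhere on $\{Z^Y>Z^X\}$, the derivative of $Z^Y-Z^X$ is $h(Y-Z^Y)-h(X-Z^X)\le0$. Hence $Z^X\ge Z^Y$. In (2.2), the first $m$ shares of $X$ cost $\Phi(m)$. For $x>m$, the time $t(x)$ is the same for both strategies, so the integrand for $X$ is at most that for $Y$. ∎

The next lemma supplies the depth at which a sweep stops. It is proved in Appendix A.

**Lemma 3.2.** *On $[0,\overline X]$, let $u$ be continuous and let $c$ be nondecreasing and left continuous. Let $v(m,x)$ be continuous and nondecreasing in $x$, with $v(0,0)=0$ and $v(m,x)\ge m$. Let $S(m,\lambda)$ be the set of maximizers of $\lambda u(x)-c(x)$ over $[0,m]$. For every book $\psi$, there is a least $m\in[0,\overline X]$ such that*

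$$v\big(m,\max S(m,\psi(m+))\big)\ge\overline X. \tag{3.1}$$

*For this $m$, there is a least $\lambda\in[\psi(m),\psi(m+)]$ such that $\alpha\triangleq\min S(m,\lambda)$ and $\beta\triangleq\max S(m,\lambda)$ satisfy $v(m,\alpha)\le\overline X\le v(m,\beta)$.*

We now identify a constraint that every competitive rule must obey.

**Definition 3.3.** A strategy is *safe* if

$$\overline X\le Z_t+(T-t)h(M_t)+M_t,\qquad 0<t<T. \tag{3.2}$$

We write $W(\psi)$ for the infimum of $C_\psi$ over safe strategies.

Condition (3.2) says that at each time the order can be completed within the depth already explored. By (2.5), every strategy with $E_0=M_T$ is safe.

**Lemma 3.4.** *Let $\mathcal B$ be the class of all books or the class of convex books. If a randomized rule is competitive on $\mathcal B$, then for each $\psi\in\mathcal B$ the strategy $X^\psi$ is almost surely safe. In particular, $C_\psi(X^\psi)\ge W(\psi)$ almost surely.*

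*Proof.* Fix rational numbers $t\in(0,T)$ and $w'>w>\overline e$. For $H>0$, define

$$\psi_H(x)\triangleq\psi(x)+H\Big(1-\frac{h(w)}{h(x)}\Big)\mathbb I_{(w,\infty)}(x).$$

This adds $H(y-h(w))^+$ to $g(y)$, so $\psi_H\in\mathcal B$. Moreover, $V(\psi_H)\le C_\psi(X^\flat)$ for all $H$.

Consider the event on which $X^\psi$ satisfies

$$M_t<w\qquad\text{and}\qquad \overline X>Z_t+(T-t)h(w')+w'.$$

On this event $X^{\psi_H}$ agrees with $X^\psi$ up to time $t$, so by (2.5) it goes deeper than $w'$. By (2.4), it costs at least $H\int_w^{w'}(1-h(w)/h(x))\,dx$. Letting $H\to\infty$ shows that the event is null.

Outside the union of these null events, (3.2) holds at all rational $t$ with $M_t\vee\overline e$ in place of $M_t$. If $M_t<\overline e$, the right-hand side would be less than $k(\overline e)=\overline X$. Thus (3.2) holds at rational $t$, and at all $t$ by right continuity. ∎

**Corollary 3.5.** *A randomized rule that uses only Type B strategies is not competitive.*

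*Proof.* If $E$ is nondecreasing, (3.2) reads

$$\int_t^Th(E_u)\,du+E_T\le(T-t)h(E_t)+E_t.$$

This forces $E$ to be constant, so $X^\flat$ is the only safe Type B strategy. In Example 2.2 it costs at least $(\overline X-a)/s$ times the informed cost, and this ratio is unbounded. ∎

A safe strategy must pass downward through every level in the interior of its range. The next lemma, proved in Appendix B, records the time this takes. Let $r_t(x)$ solve $\dot r=-h(r)$ with $r_0=x$. This is the volume effect during a *pause*, an interval with no purchases. Because $h$ is locally Lipschitz, $r_t(x)>0$ when $x>0$.

**Lemma 3.6.** *Let $X$ be safe, and set $b=\inf_{t<T}E_t$ and $m=\sup_{t<T}E_t$. Then $m\ge\overline e$ and $r_T(m)\le b\le E_T\le m$. There is a finite nonnegative measure $\pi$ on $[b,m]$ such that, for all bounded Borel $f$,*

$$\int_0^Tf(E_t)\,dt=\int_b^m\frac{f(x)}{h(x)}\,dx+\int f\,d\pi. \tag{3.3}$$

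*If $f$ is continuous and nondecreasing and $0\le e\le E_T$, then*

$$\int_0^Tf(E_t)\,dt\ge\int_0^Tf(r_t(e))\,dt. \tag{3.4}$$

## 4. The best competitive ratio

### 4.1. Continuous trading

**Theorem 4.1.**

(i) *There is a $2$-competitive sweep rule.*

(ii) *For every $R\in[1,2)$ there are books $\psi_0,\psi_1$ and $\varepsilon\in(0,1)$ such that every rule satisfies*

$$(1-\varepsilon)C_{\psi_0}(X^{\psi_0})+\varepsilon C_{\psi_1}(X^{\psi_1})>R\big[(1-\varepsilon)V(\psi_0)+\varepsilon V(\psi_1)\big]. \tag{4.1}$$

*Consequently, no randomized rule is $R$-competitive.*

*Proof.* Step 1 constructs the rule. Step 2 shows that every rule is expensive on one of two books, and Step 3 chooses their probabilities.

*Step 1.* Apply Lemma 3.2 with $u=h$, $c=\gamma$, and $v(m,x)=m+Th(x)$. Denote the results by $m_0,\lambda_0,\alpha,\beta$. The test (3.1) uses only $\psi|_{[0,m]}$ and $\psi(m+)$. Since $k(m_0)\ge v(m_0,\beta)\ge\overline X$, we have $m_0\ge\overline e$.

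Let $B\ge0$ be the maximum of $\lambda_0h-\gamma$ on $[0,m_0]$. This function is nonpositive beyond $m_0$, so $B$ is its global maximum. Also, $m_0$ minimizes $\Phi(e)-\lambda_0e$. By (2.1) and (2.3), every strategy satisfies

$$\begin{aligned}C_\psi(X)&=\lambda_0\overline X+\Phi(E_T)-\lambda_0E_T-\int_0^T(\lambda_0h-\gamma)(E_t)\,dt\\&\ge\lambda_0\overline X+\Phi(m_0)-\lambda_0m_0-TB.\end{aligned}$$

Take the least $t_0\in[0,T]$ with $t_0h(\alpha)+(T-t_0)h(\beta)=\overline X-m_0$. Let $Y$ be the Type B strategy whose volume effect is $\alpha$ on $[0,t_0)$, $\beta$ on $[t_0,T)$, and $m_0$ at $T$. It attains the bound, so

$$V(\psi)=C_\psi(Y)\ge\Phi(m_0). \tag{4.2}$$

The *basic rule* uses the strategy $Y\vee m_0$. It is a sweep rule, and by Lemma 3.1 it costs at most $\Phi(m_0)+V(\psi)\le2V(\psi)$. This proves (i).

*Step 2.* Let $\psi_0=\psi^a$ and $s$ be as in Example 2.2, and set

$$\theta\triangleq\frac{2s}{h(a)},\qquad\delta\triangleq h(a+2s)-h(a).$$

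Take $a$ so close to $\overline e$ that $4\theta\le T$ and $R'\triangleq2-10\delta/h(a)>R$. Define $w$ and $w'$ by

$$w+4\theta\big(h(w)-h(a)\big)=a+s=w'+3\theta\big(h(w')-h(a)\big). \tag{4.3}$$

Because $\overline e+T(h(\overline e)-h(a))=a+s$, we have $\overline e\le w<w'<a+s$. Put $\eta=w'-w$ and $\psi_1=\psi_0+H\mathbb I_{(w,\infty)}$. Using the flat strategy on $\psi_1$, we obtain

$$V(\psi_0)\le s,\qquad V(\psi_1)\le\overline X\quad\text{for all }H>0. \tag{4.4}$$

Fix a rule, and write $C_i$, $E^i$, and $Z^i$ for its cost and processes on $\psi_i$. We claim that

$$C_0\ge R's\qquad\text{or}\qquad C_1\ge H\eta. \tag{4.5}$$

We may assume that $C_0\le2s$ and $C_1<H\eta$. Then (2.4) gives $E^0\le a+2s$ and $E^1\le w'$. By (2.3), the set $\{t:E^0_t>a\}$ has Lebesgue measure at most $\theta$.

Let $\sigma=\inf\{t:E_t^0\ge w\}\wedge T$. The two strategies agree on $[0,\sigma)$, so

$$Z^1_\sigma=Z^0_\sigma\le\sigma h(a)+\theta\big(h(w')-h(a)\big).$$

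Substituting this into (2.5) for the second strategy gives

$$a+s=\overline X-Th(a)\le w'+(\theta+T-\sigma)\big(h(w')-h(a)\big).$$

Comparison with (4.3) shows that $T-\sigma\ge2\theta$. Hence $E^0_\sigma\ge w$, and $E^0_t\le a$ for some $t\in(\sigma,T)$.

We also have $w\ge a+s-4\theta\delta$ and $E_T^0=\overline X-Z_T^0\ge a+s-\theta\delta$. The investor therefore pays for almost the whole interval $(a,a+s)$ twice. Indeed, (2.4) gives

$$C_0\ge(w-a)+(E_T^0-a)\ge2s-5\theta\delta=R's.$$

*Step 3.* Choose $\varepsilon$ so small that $(1-\varepsilon)R's>R(s+\varepsilon\overline X)$. Then choose $H$ so large that $\varepsilon H\eta>R(s+\varepsilon\overline X)$. Now (4.4) and (4.5) imply (4.1). Taking expectations in (4.1) gives the last assertion. ∎

The rule in (ii) may be designed with knowledge of $\psi_0$, $\psi_1$, and $\varepsilon$. Since the two books agree on $[0,\overline e]$, displaying the first $\overline e$ shares free of charge would not improve the constant.

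### 4.2. Trading on a grid

In this subsection $h(x)=\rho x$, and purchases occur only at times $n\tau$ for $n=0,\dots,N$, where $N\ge1$ and $\tau=T/N$. This is Model 1 of [1], restricted to purchases and with no condition on the shape.

Set $\kappa\triangleq e^{-\rho\tau}$, $e_n\triangleq E_{n\tau}$, and $c(x)\triangleq\Phi(x)-\Phi(\kappa x)$. Summing the sizes and the costs of the lumps gives

$$\overline X=(1-\kappa)\sum_{n<N}e_n+e_N,\qquad C_\psi(X)=\sum_{n<N}c(e_n)+\Phi(e_N). \tag{4.6}$$

Let $V_N(\psi)$ be the least cost of a strategy on the grid.

**Theorem 4.2.** *For rules that trade on the grid, Theorem 4.1 holds with $V_N$ in place of $V$ and $2/(2-\kappa)$ in place of $2$.*

*Proof.* Step 1 bounds $V_N$ from below using only the data of a sweep. Step 2 constructs the rule, and Step 3 proves the lower bound.

*Step 1.* Write $c=(1-\kappa)\Phi+d$, where

$$d(x)\triangleq\kappa\Phi(x)-\Phi(\kappa x)=\kappa\int_0^x\big(\psi(z)-\psi(\kappa z)\big)\,dz$$

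is nonnegative and nondecreasing. Apply Lemma 3.2 with this $c$, with $u(x)=(1-\kappa)x$, and with

$$v(m,x)=(2-\kappa)m+(1-\kappa)(N-1)x.$$

We obtain $m,\lambda,\alpha,\beta$. The function

$$P(x)\triangleq\lambda u(x)-c(x)=(1-\kappa)\big(\lambda x-\Phi(x)\big)-d(x)$$

is nonincreasing on $[m,\infty)$. Thus $B\triangleq P(\alpha)=P(\beta)$ is its global maximum, and (4.6) gives

$$V_N(\psi)\ge\lambda\overline X+\Phi(m)-\lambda m-NB. \tag{4.7}$$

Since $v(m,\alpha)\le\overline X\le v(m,\beta)$, we can choose $x_1\le\dots\le x_{N-1}$ in $[\alpha,\beta]$, all but at most one of them in $\{\alpha,\beta\}$, such that

$$(2-\kappa)m+(1-\kappa)\sum_{j=1}^{N-1}x_j=\overline X. \tag{4.8}$$

The function $P+d$ is concave and is at least $B$ at $\alpha$ and $\beta$. Hence $P\ge B-d(\beta)$ on $[\alpha,\beta]$, and

$$(N-1)B\le\sum_{j=1}^{N-1}P(x_j)+d(\beta).$$

Since $m$ maximizes $\lambda x-\Phi(x)$, we also have

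$$B=P(\beta)\le(1-\kappa)\big(\lambda m-\Phi(m)\big)-d(\beta).$$

The terms $d(\beta)$ cancel when these two inequalities are added. Using (4.7) and (4.8), we find

$$V_N(\psi)\ge(2-\kappa)\Phi(m)+\sum_{j=1}^{N-1}c(x_j). \tag{4.9}$$

*Step 2.* Put $x_0=0$ and $x_N=m$. Consider the schedule with $e_0=m$ and $e_j=\max\{\kappa e_{j-1},x_j\}$ for $1\le j\le N$. By (4.8), it buys at least $\overline X$ shares. The rule follows this schedule until $\overline X$ shares have been bought.

The scheduled purchase at date $j\ge1$ costs

$$\big(\Phi(x_j)-\Phi(\kappa e_{j-1})\big)^+\le\Phi(x_j)-\Phi(\kappa x_{j-1}).$$

The total cost is therefore at most $2\Phi(m)+\sum_{j=1}^{N-1}c(x_j)$. By (4.9), this is at most $2V_N(\psi)/(2-\kappa)$.

*Step 3.* Let $L=1+N(1-\kappa)$. Choose $a>0$ so that $s\triangleq\overline X-La$ is positive and $\kappa(a+2s)\le a$. Set

$$w=a+\frac{s}{2-\kappa},\qquad\psi_0=\mathbb I_{(a,\infty)},\qquad\psi_1=\psi_0+H\mathbb I_{(w,\infty)}.$$

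The levels $(a,\dots,a,a+s)$ show that $V_N(\psi_0)\le s$. The constant level $\overline X/L\le w$ shows that $V_N(\psi_1)\le\overline X$.

Fix $\eta>0$ and a rule with $C_0\le2s$ and $C_1<H\eta$. Let $e_n$ be its levels on $\psi_0$, and put $U=\sum_{n<N}(e_n-a)^+$. By (2.4), $\kappa e_n\le a$ for all $n$. Thus (4.6) gives

$$C_0=U+(e_N-a)^+,\qquad(1-\kappa)U+(e_N-a)^+\ge s.$$

If $e_n\ge w$ for some $n<N$, then $U\ge s/(2-\kappa)$. Otherwise the rule uses the same strategy on both books, because its last purchase is forced. In that case $e_N\le w+\eta$, so $U\ge s/(2-\kappa)-\eta/(1-\kappa)$. In both cases,

$$C_0\ge s+\kappa U\ge\frac{2s}{2-\kappa}-\frac{\kappa\eta}{1-\kappa}.$$

Given $R<2/(2-\kappa)$, a sufficiently small $\eta$ yields (4.5) with some $R'>R$. Step 3 of the proof of Theorem 4.1 completes the argument. ∎

## 5. The least cost on a given book

We return to continuous trading and general $h$. By Lemma 3.4, every competitive rule pays at least $W(\psi)$ on the book $\psi$. We now determine when this bound can be attained.

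### 5.1. Convexity and Type C strategies

Define

$$J(m,p)\triangleq m+\int_0^Th\big(r_t(m)\vee p\big)\,dt.$$

This function is continuous and strictly increasing in $m$. It is constant in $p$ on $[0,r_T(m)]$ and strictly increasing in $p$ thereafter. Let $\overline m\in(\overline e,\overline X)$ solve $J(\overline m,0)=\overline X$.

For each $m\in[\overline e,\overline m]$, there is a unique $p(m)\in[r_T(m),m]$ with $J(m,p(m))=\overline X$. The function $p$ is continuous and strictly decreasing, with $p(\overline e)=\overline e$ and $p(\overline m)=r_T(\overline m)$. It does not depend on the book.

The *Type C strategy* $X^{(m)}$ has $E_t=r_t(m)\vee p(m)$ for $t<T$ and $E_T=m$. It buys $m$ shares, pauses until $E$ falls to $p(m)$, holds $E$ there, and returns to depth $m$ at the deadline. It is safe.

**Theorem 5.1.** *There is a sweep rule that is $2$-competitive on all books and that, on every convex book $\psi$, uses a Type C strategy of cost $W(\psi)$. On each convex book, every randomized rule that is competitive on convex books almost surely pays at least as much.*

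*Proof.* For $m\in[\overline e,\overline m]$ and $p=p(m)$, set

$$\lambda(m)\triangleq\frac{2\psi(m+)h(m)-\gamma(p)}{2h(m)-h(p)}.$$

Since $p\le m$, we have

$$\psi(m+)\le\lambda(m)\le2\psi(m+). \tag{5.1}$$

Call $m$ a *tangency depth* if

$$\gamma(x)\ge\gamma(p)+\lambda(m)\big(h(x)-h(p)\big),\qquad0\le x\le m. \tag{5.2}$$

Both $\psi(m+)$ and $\gamma(p(m))$ are right continuous in $m$, so a decreasing limit of tangency depths is a tangency depth. Let $m_1$ be the least one, or $\overline m$ if there is none.

The rule sweeps to $m_0\wedge m_1$, where $m_0$ is the depth of the basic rule. It uses $X^{(m_1)}$ if $m_1\le m_0$ and follows the basic rule otherwise. This is a sweep rule.

We use the following identity twice. Given $p$ and $\lambda$, put

$$\mu\triangleq\lambda h(p)-\gamma(p),\qquad\xi\triangleq\gamma-\lambda h+\mu,$$

so that $\xi(p)=0$. By (2.1) and (2.3),

$$C_\psi(X)=\lambda\overline X-\mu T+\Phi(E_T)-\lambda E_T+\int_0^T\xi(E_t)\,dt. \tag{5.3}$$

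For $X=X^{(m)}$ and $p=p(m)$, the last integral equals $\int_p^m\xi(x)/h(x)\,dx$.

*Step 1: the rule is $2$-competitive.* Let $\psi$ be any book. We need only consider the case $m\triangleq m_1\le m_0$. If $m=\overline m$, the strategy consists of two lumps to depth $m$. It costs at most $2\Phi(m)$, which is at most $2V(\psi)$ by (4.2).

Otherwise $m$ is a tangency depth. Take $p=p(m)$ and $\lambda=\lambda(m)$, so that $\mu\ge0$ by (5.1). Then $2\gamma\ge\lambda h-\mu$ everywhere: this follows from (5.2) on $[0,m]$ and from (5.1) beyond $m$. Applying it along the strategy $Y$ of (4.2) gives

$$2V(\psi)\ge\lambda\overline X-\mu T+2\Phi(m_0)-\lambda m_0\ge\lambda\overline X-\mu T+2\Phi(m)-\lambda m.$$

The second inequality again uses (5.1). On $[p,m]$ we have $\xi\le\gamma$, so $\int_p^m\xi/h\le\Phi(m)$. Hence (5.3) yields $C_\psi(X^{(m)})\le2V(\psi)$.

*Step 2: on a convex book, $m_1\le m_0$.* Now $\psi$ is continuous on $(0,\overline X)$, so $\lambda(\cdot)$ is continuous. Moreover, $m$ is a tangency depth if and only if $\lambda(m)\in\partial g(h(p(m)))$. For $m>\overline e$, this holds because $p(m)$ is interior to $[0,m]$. For $m=\overline e$, we have $\lambda(m)=\psi(\overline e)$, and the inequality in (5.2) is automatic when $x>m$.

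Consider the sets

$$A_-=\{m:\lambda(m)\ge D^-g(h(p(m)))\},\qquad A_+=\{m:\lambda(m)\le D^+g(h(p(m)))\}.$$

They cover $[\overline e,\overline m]$. They are closed because $D^-g$ is lower semicontinuous and $D^+g$ is upper semicontinuous. Since $D^+g(y)\ge g(y)/y$, we have $\overline e\in A_+$. By connectedness,

$$m\in A_-\quad\Longrightarrow\quad[\overline e,m]\text{ contains a tangency depth}. \tag{5.4}$$

If $m_0\ge\overline m$, there is nothing to prove. Otherwise, recall $\lambda_0$ and $\beta$ from the basic rule. Since $\beta$ is a global maximizer of $\lambda_0h-\gamma$, we have $\lambda_0\in\partial g(h(\beta))$. Also,

$$h(p(m_0))\le\frac{\overline X-m_0}{T}\le h(\beta).$$

Therefore $D^-g(h(p(m_0)))\le\lambda_0\le\psi(m_0+)\le\lambda(m_0)$. Thus $m_0\in A_-$, and (5.4) gives $m_1\le m_0$.

*Step 3: on a convex book, $X^{(m_1)}$ costs $W(\psi)$.* Write $m=m_1$ and $p=p(m)$. If $m$ is a tangency depth, take $\lambda=\lambda(m)$. If it is not, then $m=\overline m\notin A_-$ by (5.4), and we take $\lambda=D^-g(h(p))>\lambda(m)$.

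In both cases $\lambda\in\partial g(h(p))$, $\lambda\ge\psi(p)$, and $\mu\ge0$. The function $\xi$ is therefore nonnegative on $[0,\overline X]$ and nondecreasing on $[p,\overline X]$.

Let $X$ be safe, with $e=E_T$. Taking $f=h$ in (3.4) gives $\overline X\ge J(e,0)$. Hence $e\le\overline m$ and $r_T(e)\le p(\overline m)\le p$. Taking $f(x)=\xi(x\vee p)\le\xi(x)$ in (3.4) and using (5.3), we obtain

$$C_\psi(X)\ge\lambda\overline X-\mu T+\Gamma(e),\qquad\Gamma(e)\triangleq\Phi(e)-\lambda e+\int_p^{e\vee p}\frac{\xi(x)}{h(x)}\,dx.$$

Equality holds for $X^{(m)}$. It remains to show that $m$ minimizes $\Gamma$ on $[0,\overline m]$.

On $(0,p)$ we have $\Gamma'=\psi-\lambda\le0$. On $(p,\overline m)$ we have $\Gamma'(e)=\chi(h(e))/h(e)$, where $\chi(y)\triangleq2g(y)-2\lambda y+\mu$ is convex. Direct substitution gives

$$\chi(h(p))=-\mu\le0,\qquad\chi(h(m))=\big(2h(m)-h(p)\big)\big(\lambda(m)-\lambda\big)\le0.$$

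Thus $\Gamma$ is nonincreasing on $[0,m]$.

If $m<\overline m$, then $\chi(h(m))=0$, and $\chi\ge0$ to the right of $h(m)$. When $p<m$, this follows from convexity. When $p=m$, it follows from $\mu=0$ and $\chi\circ h=2\xi$. So $m$ minimizes $\Gamma$.

The last assertion of the theorem follows from Lemma 3.4. ∎

### 5.2. Type D strategies

A *Type D strategy* has lumps only at times $0$ and $T$, holds $E$ constant on at most two intervals, pauses during the rest of $(0,T)$, and satisfies $E_T\le E_0$. Such a strategy is safe. It visits its two constant levels in decreasing order, and a pause takes the place of the intermediate lump of a Type B strategy.

**Theorem 5.2.** *For every book $\psi$, the infimum $W(\psi)$ is attained by a Type D strategy. Moreover, $W(\psi)$ is the minimum of $\mathbb E\,C_\psi(X^\psi)$ over all competitive randomized rules.*

*Proof. Step 1.* Consider quadruples $(b,m,e,\pi)$ in which $\overline e\le m\le\overline X$, $r_T(m)\le b\le e\le m$, and $\pi$ is a nonnegative measure on $[b,m]$ satisfying

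$$\int_b^m\frac{dx}{h(x)}+\pi([b,m])=T,\qquad e+m-b+\int h\,d\pi=\overline X. \tag{5.5}$$

By Lemma 3.6, each safe strategy gives such a quadruple, and its cost is

$$\Phi(e)+\Phi(m)-\Phi(b)+\int\gamma\,d\pi. \tag{5.6}$$

Give the measures on $[0,\overline X]$ the weak topology. Since $b\ge r_T(\overline e)>0$, the quadruples form a compact set. The functional (5.6) is lower semicontinuous because $\gamma$ is, so it has a minimizer.

Keep the minimizing $b,m,e$ fixed. By Bauer's minimum principle, we may take $\pi$ to be an extreme point of the set of measures satisfying (5.5). Such a measure is supported on at most two points. Otherwise, its restrictions to three disjoint sets of positive mass could be rescaled in two opposite directions while preserving both constraints.

Now buy $m$ shares at time zero and let $E$ decay, holding it at each atom $x$ of $\pi$ for time $\pi(\{x\})$. By (5.5), $E_{T-}=b$, and a final lump of $e-b$ shares completes the order. This is a Type D strategy $X^*$ with cost (5.6), so it attains $W(\psi)$.

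*Step 2.* By Lemma 3.4, it remains to find a competitive rule that pays $W(\psi)$ on $\psi$. If $\Phi(\overline e)=0$, then the flat strategy is free, so $V(\psi)=W(\psi)=0$ and the basic rule suffices. Assume $\Phi(\overline e)>0$, and let $m=X_0^*$.

On an arbitrary book $\psi'$, first sweep to $\overline e$. If $\psi'$ differs from $\psi$ on $[0,\overline e]$, follow the basic rule. Otherwise, continue to the first depth $z\in[\overline e,m]$ at which $z=m$ or $\psi'(z+)\ge\psi(m)+1$. Then act as follows.

- If $z=m$ and $\psi'=\psi$ on $[0,m]$, use $X^*$. This costs $W(\psi)$.
- Otherwise, use $Y\vee(z\vee m_0)$, where $Y$ and $m_0$ come from the basic rule for $\psi'$. By Lemma 3.1 and (4.2), this costs at most $(\psi(m)+1)\overline X+2V(\psi')$.

In both cases $V(\psi')\ge\Phi(\overline e)>0$, because every strategy reaches depth $\overline e$. This sweep rule is therefore competitive, and it uses $X^*$ on $\psi$. ∎

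### 5.3. Examples

*Example 2.1 (block book, continued).* The tangency condition $\lambda(m)=g'(h(p))$ reads

$$\frac{2m^2-p^2}{2m-p}=2p.$$

Its solution with $m\ge p$ is $m/p=\zeta\triangleq1+1/\sqrt2$. The ratio $m/p(m)$ increases from $1$ to $e^{\rho T}$, so a tangency depth exists exactly when $\rho T\ge\log\zeta$.

In that case the pause lasts $\rho^{-1}\log\zeta$, and

$$\overline X=(2\zeta-1+\rho T-\log\zeta)\,p,\qquad qW(\psi)=\big(\zeta^2-\tfrac12+\rho T-\log\zeta\big)\,p^2.$$

Since $2\zeta-1=\zeta^2-\frac12=1+\sqrt2$, we obtain

$$W(\psi)=\frac{\overline X^2}{q(\rho T+c_*)},\qquad c_*=1+\sqrt2-\log\Big(1+\frac1{\sqrt2}\Big)=1.8794\ldots$$

This is the formula for the informed cost with $2$ replaced by $c_*$. For $\rho T\ge\log\zeta$, every competitive rule overpays on the block book, but the rule of Theorem 5.1 overpays by less than five percent. For $\rho T<\log\zeta$, that rule trades only at times $0$ and $T$.

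*Example 5.3 (the constant $2$ is sharp on convex books).* Let $a$ and $s$ be as in Example 2.2, with $s\le Th(a)$, and set

$$\psi(x)=\Big(1-\frac{h(a)}{h(x)}\Big)\mathbb I_{(a,\infty)}(x).$$

Then $g(y)=(y-h(a))^+$ is convex, and $0<V(\psi)\le\Phi(a+s)$.

A safe strategy costs $C=\Phi(E_T)+I$, where $I=\int_0^T(h(E_t)-h(a))^+dt$. Put $e=E_T\wedge(a+s)$. Equation (2.1) gives $a+s-e\le I$. Since $r_T(e)\le a$, inequality (3.4) gives $I\ge\Phi(e)$. Therefore

$$C\ge2\Phi(e)\ge2\Phi(a+s)-2C\,\psi(a+s).$$

It follows that $W(\psi)/V(\psi)\ge2/(1+2\psi(a+s))$, and the right-hand side tends to $2$ as $a\uparrow\overline e$. By Lemma 3.4, no randomized rule is $R$-competitive on convex books for any $R<2$.

*Example 5.4 (no competitive rule attains $W$ on all books).* Suppose that an $R$-competitive randomized rule has expected cost $W$ on every book. Choose $a$ and $s$ as in Example 2.2 with $\overline X-a>2Rs$. Choose $\eta>0$ so small that

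$$k(\overline e+2\eta)-\int_a^{\overline e}\Big(\frac{h(\overline e)}{h(x)}-1\Big)dx<\overline X. \tag{5.7}$$

With $H>\overline X/\eta$, define

$$\psi'=\mathbb I_{(a,\infty)}+\mathbb I_{(\overline e,\infty)},\qquad\psi=\psi'+H\mathbb I_{(\overline e+\eta,\infty)}.$$

The flat strategy is safe and costs $\overline X-a$ on both books. Let $X$ be any safe strategy with $C_\psi(X)\le\overline X-a$, and let $b,m$ be as in Lemma 3.6. By (2.4), $m\le\overline e+2\eta$. Taking $f=h(m)-h$ in (3.3) gives

$$\overline X\le k(m)-\int_b^m\Big(\frac{h(m)}{h(x)}-1\Big)dx.$$

Together with (5.7), this forces $b>a$.

Cost is additive in the book. By (2.3), the term $\mathbb I_{(a,\infty)}$ contributes exactly $\overline X-a$ to $C_\psi(X)$. By (2.4), the term $\mathbb I_{(\overline e,\infty)}$ contributes at least $m-\overline e$. Hence $m=\overline e$ and $X=X^\flat$.

The rule must therefore use $X^\flat$ on $\psi$ almost surely. By Definition 2.3, it does the same on $\psi'$. But $V(\psi')\le2s$, so its cost on $\psi'$ exceeds $RV(\psi')$, a contradiction. Thus the rule in Theorem 5.2 has to depend on the book for which it is designed, and convexity cannot be removed from Theorem 5.1.

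## Appendix A. The stopping depth

*Proof of Lemma 3.2.* The function $P(\lambda,x)=\lambda u(x)-c(x)$ is upper semicontinuous, so each $S(m,\lambda)$ is nonempty and compact.

We first show that $S$ has a closed graph. Suppose $(m_n,\lambda_n,x_n)\to(m,\lambda,x)$ with $x_n\in S(m_n,\lambda_n)$. For $z\in[0,m]$, left continuity of $c$ gives

$$P(\lambda,x)\ge\limsup_nP(\lambda_n,x_n)\ge\lim_nP(\lambda_n,z\wedge m_n)=P(\lambda,z).$$

Hence $x\in S(m,\lambda)$.

The set of depths satisfying (3.1) contains $\overline X$ and does not contain $0$. It is closed under decreasing limits, because $S$ has a closed graph and $m\mapsto\psi(m+)$ is right continuous. It therefore has a least element $m>0$.

Let $\Lambda_-$ be the set of $\lambda\in[\psi(m),\psi(m+)]$ for which some $x\in S(m,\lambda)$ satisfies $v(m,x)\le\overline X$. Define $\Lambda_+$ with the reverse inequality. These sets are closed and cover the interval, and $\psi(m+)\in\Lambda_+$.

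Take $m_n\uparrow m$ with $m_n<m$. Condition (3.1) fails at each $m_n$, and $\psi(m_n+)\to\psi(m)$. A limit point of $\max S(m_n,\psi(m_n+))$ then shows that $\psi(m)\in\Lambda_-$.

By connectedness, $\Lambda_-\cap\Lambda_+$ is nonempty and compact. Since $v$ is nondecreasing in $x$, its least element is the required $\lambda$. ∎

## Appendix B. The time spent at each depth

*Proof of Lemma 3.6.* Letting $t\uparrow T$ in (3.2) gives $E_T\le m$, so $m=M_T\ge\overline e$. Also, $E_T\ge E_{T-}\ge b$.

We claim that for each $x\in(b,m)$ there are times $t'<t''<T$ with $E_{t'}>x>E_{t''}$. Suppose not, and let $\sigma=\inf\{t:E_t>x\}<T$. Then $E\ge x$ on $[\sigma,T]$, with strict inequality on some interval by right continuity. Hence

$$\overline X=Z_\sigma+\int_\sigma^Th(E_t)\,dt+E_T>Z_\sigma+(T-\sigma)h(x)+x.$$

Since $b<x$, we have $\sigma>0$. Since $M_t\le x$ for $t<\sigma$, letting $t\uparrow\sigma$ in (3.2) gives the opposite inequality. This proves the claim.

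Define $\nu(A)=\int_0^T\mathbb I_A(E_t)h(E_t)\,dt$. With $t',t''$ as in the claim, take $E_{t''}\le x_1<x_2\le E_{t'}$. Let $t_1$ be the first time after $t'$ at which $E\le x_1$. Let $t_2$ be the last time in $[t',t_1]$ at which $E\ge x_2$. These exist by right continuity and upper semicontinuity, respectively. On $(t_2,t_1)$, the path lies in $(x_1,x_2)$. Since $X$ is nondecreasing,

$$\nu\big((x_1,x_2)\big)\ge Z_{t_1}-Z_{t_2}\ge E_{t_2}-E_{t_1}\ge x_2-x_1.$$

Thus $\nu$ dominates Lebesgue measure near every point of $(b,m)$, and hence on all of $(b,m)$.

It follows that the occupation measure of $E$ dominates $dx/h(x)$ on $(b,m)$. Taking $\pi$ to be the difference gives (3.3). In particular, $\int_b^mdx/h(x)\le T$, which means that $b\ge r_T(m)$.

Finally, let $0\le e\le E_T$, and compare the times that $E$ and $r_\cdot(e)$ spend above a level $x$.

- If $x<b$, the first time is $T$.
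- If $b\le x<e$, the first is at least $\int_x^edz/h(z)$ by (3.3), and the second is at most this integral.
- If $x\ge e$, the second time is zero.

In every case the first time is at least the second, which implies (3.4). ∎
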